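\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}

\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\capa}{\mathsf{cap}}
\newcommand{\Rw}{\mathsf{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{\textbf{The Asymptotic Capacity of the Multidimensional\\ Weighted Read Channel}}
\author{Claude}
\date{Autonomous unpublished manuscript}
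\maketitle

\begin{abstract}
Nanopore sequencers and racetrack memories measure several neighboring symbols at once. The weighted read channel models this by sliding a window over the stored data and reporting the sum of the entries at each position. We study its $D$-dimensional version, where an $\ell_1\times\cdots\times\ell_D$ window moves over a $q$-ary array with shifts $\delta_i\le\ell_i$. Earlier work determined the capacity in cases that reduce to one dimension.
Let $Q=(q-1)\delta_1\cdots\delta_D$. We prove that the capacity, in nats per window, is $\ln Q+v+O(Q^{-c})$, with constants that do not depend on the dimension, the window or the alphabet. Here $v$ is the volume growth rate of a zonotope and depends only on the ratios $\ell_i/\delta_i$. We show that $0\le v-\sum_i g(\ell_i/\delta_i)\le\frac12$ for an explicit function $g$. When all directions have the same fixed non-integer ratio $r$, the capacity per window is $\ln Q+Dg(r)+\frac12$ up to an error that is exponentially small in $D$. This holds for every alphabet, including the binary one. In two dimensions we give explicit bounds on $v$ that differ by at most half a bit.
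\end{abstract}

\section{Introduction}
Several storage technologies do not read one symbol at a time. The current in a nanopore sequencer depends on all the nucleotides inside the pore, and a transverse read of a racetrack memory returns the number of ones in a block of cells. Channel models and codes for such devices were studied in \cite{HCW,CVVY,BYWY}. A sensor that integrates over a patch of a surface or a volume behaves in the same way, and its inverse problem appears in discrete tomography \cite{FN}.

This work concerns the \emph{weighted read channel} of \cite{CVVY,YEY}. A window of length $\ell$ advances by $\delta$ positions at a time, and the channel outputs the sum of the symbols in each window. Different inputs may have the same output, and the capacity is the exponential growth rate of the number of outputs. In $D$ dimensions the input is a $q$-ary array, the window is a box with sides $\ell_i$, and the shift in direction $i$ is $\delta_i$. We measure the capacity in nats per window and denote it by $\Rw$.

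In one dimension the outputs form a regular language, so the capacity can be computed from a finite state diagram. Chee, Vardy, Vu and Yaakobi \cite{CVVY} found it for $\ell\le\delta$, for $\delta\mid\ell$, and for several small parameters. Yerushalmi, Etzion and Yaakobi \cite{YEY} solved the range $\delta<\ell<2\delta$ and introduced the two-dimensional channel. They reduced it to one dimension when some direction has $\ell_i\le\delta_i$ or $\delta_i\mid\ell_i$. For the other cases they gave bounds which, for $\delta_1=\delta_2=\delta$, differ by a factor of order $\delta$. Our goal is to treat these cases, in every dimension. Limits of capacities as the dimension grows were previously studied for constrained systems \cite{OR,MP}.

We compare the number of outputs with the volume of their convex hull, which is a zonotope. Such volumes also govern peak-limited Gaussian channels at high signal-to-noise ratio \cite{LMWW}. To estimate the volume we use the normalization of Lewis \cite{Lewis}, an inequality of Ball \cite{Ball} and the transportation method of Barthe \cite{Barthe}. The main difficulty is to show that a finite alphabet produces as many outputs as the volume suggests. Results that relate subset sums to zonotopes \cite{CFP,CHMZ}, and the local limit theorem of Kuperberg, Lovett and Peled \cite{KLP}, need many more summands than coordinates. Here the ratio between the two is fixed while both tend to infinity. We take from \cite{KLP} the idea of controlling a characteristic function by local correction modulo $1$, and combine it with an entropy argument.

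The paper is organized as follows. Section~\ref{sec:def} contains the definitions. Assume $\delta_i\le\ell_i$, and let $Q=(q-1)\prod_i\delta_i$ and $r_i=\ell_i/\delta_i$. In Section~\ref{sec:vol} we show that the volume growth rate $v$ lies between $\sum_i g(r_i)$ and $\sum_i g(r_i)+\frac12$, where $g$ is given in \eqref{eq:g}. In Section~\ref{sec:cap} we prove that $\Rw=\ln Q+v+O(Q^{-c})$ with absolute constants. If all the ratios equal a fixed non-integer $r$, we deduce that
\[
\Rw=\ln Q+Dg(r)+\tfrac12+O(e^{-c_rD}),\qquad c_r>0 .
\]
Section~\ref{sec:two} gives sharper bounds in two dimensions. Our upper bounds and the bounds of Section~\ref{sec:two} are fully explicit. The constants in the general lower bound are not optimized, and that bound is informative only for large $Q$. We do not obtain the exact capacity of any fixed channel with two or more non-integer ratios.

\section{Definitions and Preliminaries}\label{sec:def}
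Let $\Sigma_q=\{0,\ldots,q-1\}$ with $q\ge2$, and let $\bv\ell=(\ell_1,\ldots,\ell_D)$ and $\bv\delta=(\delta_1,\ldots,\delta_D)$ be vectors of positive integers.

\begin{definition}
Let $X$ be an array over $\Sigma_q$, indexed from $0$, with sides $n_i=(t_i-1)\delta_i+\ell_i$. Its \textbf{\emph{read array}} is the $t_1\times\cdots\times t_D$ array whose entry at $(x_1,\ldots,x_D)$ is the sum of $X$ over the box $\prod_i[\delta_ix_i,\delta_ix_i+\ell_i)$. A \textbf{\emph{read code}} is a set of arrays with distinct read arrays. Its largest size, which is the number of read arrays, is denoted by $A(t_1,\ldots,t_D)$. The \textbf{\emph{capacity}} and the \textbf{\emph{capacity per window}} are
\[
\capa_q(\bv\ell,\bv\delta)=\lim\frac{\log_qA(t_1,\ldots,t_D)}{n_1\cdots n_D},\qquad
\Rw=\lim\frac{\ln A(t_1,\ldots,t_D)}{t_1\cdots t_D}=\delta_1\cdots\delta_D\,\ln q\cdot\capa_q(\bv\ell,\bv\delta),
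\]
where all the $t_i$ tend to infinity.
\end{definition}

The function $A$ is submultiplicative in each argument. By Fekete's lemma the limits exist, and the second one is also an infimum. If $\ell_i<\delta_i$, then replacing $\delta_i$ by $\ell_i$ does not change the set of read arrays. We therefore assume throughout that $\delta_i\le\ell_i$, and write
\[
Q=(q-1)\prod_i\delta_i,\qquad r_i=\frac{\ell_i}{\delta_i}=a_i+\beta_i,\qquad a_i=\lfloor r_i\rfloor,\qquad \Lambda=\sum_i\beta_i^2(1-\beta_i)^2 .
\]
The following results are known.

\begin{theorem}[\cite{CVVY,YEY}]\label{thm:known}\
\begin{enumerate}
\item If $\delta\mid\ell$, then $\capa_2(\ell,\delta)=\frac1\delta\log_2(\delta+1)$.
\item If $\delta<\ell<2\delta$, then $\capa_2(\ell,\delta)=\frac1\delta\log_2\frac12\big(\ell+1+\sqrt{(\ell+1)^2-4(\ell-\delta)(\ell-\delta+1)}\big)$.
\item If $D=2$ and $\delta_2\mid\ell_2$, then $\capa_q(\bv\ell,\bv\delta)=\capa_q(\delta_2\ell_1,\delta_2\delta_1)$.
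\item If $D=2$, then $\capa_q(\delta_1\ell_2,\delta_1\delta_2)\le\capa_q(\bv\ell,\bv\delta)\le\capa_q(\ell_1,\delta_1)$.
\end{enumerate}
\end{theorem}

It is convenient to work with periodic arrays. Let $a^*=\max_i\lceil r_i\rceil$. From now on $n$ is a prime larger than $2a^*$, and $N=n^D$. Terms $o(1)$ refer to $n\to\infty$, and the constants in $O(1/n)$ and $O(N/n)$ depend only on $D$ and $a^*$. Let $\cA_n\subset\Z^N$ be the set of read arrays of the inputs indexed by $\prod_i\Z_{n\delta_i}$, where the windows wrap around.

\begin{claim}\label{cl:per}
$(n-a^*)^D\,\Rw\le\ln|\cA_n|\le(n+a^*)^D\,\Rw$.
\end{claim}
\begin{IEEEproof}
Write $A(t)=A(t,\ldots,t)$. Since $\Rw$ is an infimum, $\ln A(t)\ge t^D\Rw$. Blocks of $t^D$ windows that are separated by $a^*$ windows read disjoint entries, so $\ln A(t)\le(t+a^*)^D\Rw$. A periodic input is a particular input, and its first $n-a^*$ windows in each direction do not wrap around. Hence $A(n-a^*)\le|\cA_n|\le A(n)$.
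\end{IEEEproof}

For $1\le k<n$, let $P_k$ be the $n\times n$ circulant matrix whose column $x$ is the indicator of the cyclic interval $[x,x+k)$. The eigenvalues of $P_kP_k^T$ are the values of
\[
F_k(\omega)=\big|1+e^{\ii\omega}+\cdots+e^{\ii(k-1)\omega}\big|^2=\frac{\sin^2(k\omega/2)}{\sin^2(\omega/2)}
\]
at the $n$ points $\omega=2\pi x/n$. We write $\av$ for the average over these points. Since $n$ is prime, $|\det P_k|=k$.

In direction $i$, the position $\delta_ix+y$ with $0\le y<\delta_i$ lies in $a_i+1$ consecutive windows if $y<\beta_i\delta_i$, and in $a_i$ consecutive windows otherwise. Suppose that $\beta_i=0$. Then the channel acts in direction $i$ by adding blocks of $\delta_i$ entries and applying the invertible matrix $P_{a_i}$. By Claim~\ref{cl:per}, deleting this direction and multiplying $q-1$ by $\delta_i$ changes neither $\Rw$ nor $Q$, as in Theorem~\ref{thm:known}(3). If no direction remains, then $\Rw=\ln(Q+1)$. \emph{In the definitions and proofs below we therefore assume that no ratio is an integer.} In particular $\delta_i\ge2$ and $2^D\le Q$.

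\begin{definition}
Let $M_i=[\,P_{a_i}\ \ P_{a_i+1}\,]$. Its first $n$ columns have \textbf{\emph{type}} $0$ and weight $1-\beta_i$, and the others have type $1$ and weight $\beta_i$. Let $M=M_1\otimes\cdots\otimes M_D$, with columns $\bv b_j$ indexed by $j\in\cJ=(\{0,1\}\times\Z_n)^D$. Each column has a type $\alpha\in\{0,1\}^D$ and a weight $\mu_j=\mu_\alpha$, which is the product of the weights of its factors. The \textbf{\emph{read zonotope}} and its \textbf{\emph{volume growth rate}} are
\[
Z_n=\sum_{j\in\cJ}[0,\mu_j\bv b_j]\subset\R^N,\qquad v_n=\frac1N\ln\vol Z_n,\qquad v=\limsup_{n\to\infty}v_n .
\]
Here the sum is a Minkowski sum of segments. Directions with an integer ratio are omitted, and $v=0$ if all the ratios are integers.
\end{definition}

The number $v$ depends only on $r_1,\ldots,r_D$. The numbers $m_j=Q\mu_j$ are positive integers, and adding up the input entries that share a column gives
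\begin{equation}\label{eq:An}
\cA_n=\Big\{\sum_{j\in\cJ}x_j\bv b_j:\ x_j\in\{0,1,\ldots,m_j\}\Big\}\subset QZ_n .
\end{equation}
The columns of type $\alpha$ form a square matrix $B_\alpha=\bigotimes_iP_{a_i+\alpha_i}$, and $1\le|\det B_\alpha|\le e^{O(N/n)}$.

\begin{example}\label{ex:32}
Let $q=2$, $\ell_i=3$ and $\delta_i=2$. Then $Q=2^D$ and every $m_j$ equals $1$. For $D=2$, consider the windows $(0,1),(1,0),(2,1),(2,2),(1,2)$ in this cyclic order. For every two consecutive ones, some input entry lies in both and in none of the other three. This gives a submatrix of determinant $\pm2$. The channel matrix is thus not totally unimodular, and we cannot assume that every integer point of $QZ_n$ is a read array.
\end{example}

The linear relations between the columns are central to the lower bound. Let $\bv p_x$ and $\bv p'_x$ be column $x$ of $P_a$ and of $P_{a+1}$, where $a=a_i$. Then
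\begin{equation}\label{eq:rel}
\bv p_x+\bv p'_{x+a}=\bv p'_x+\bv p_{x+a+1}\quad(x\in\Z_n),\qquad\qquad\sum_{x=0}^{a}\bv p_x=\sum_{x=0}^{a-1}\bv p'_x .
\end{equation}
We call the first $n$ relations \emph{short} and the last one \emph{long}, and regard them as vectors in $\ker M_i$. A short relation involves four distinct columns, and every column of $M_i$ occurs in one. Fixing the other $D-1$ coordinates of $j$ turns \eqref{eq:rel} into relations between columns of $M$ \emph{in direction $i$}.

\begin{claim}\label{cl:rel}
The relations \eqref{eq:rel} span $\ker M_i$. Moreover, $\bv b_j^T(MM^T)^{-1}\bv b_j\le(3/4)^D$ for every $j\in\cJ$.
\end{claim}
\begin{IEEEproof}
The kernel has dimension $n$, so it consists of the vectors $(P_{a+1}\bv z,-P_a\bv z)$ with $\bv z\in\R^n$. Differences of consecutive unit vectors $\bv z$ give the short relations, and the first unit vector gives the long one.

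The matrix $M_i^T(M_iM_i^T)^{-1}M_i$ is the orthogonal projection onto $(\ker M_i)^\perp$. Every coordinate vector has inner product $\pm1$ with a short relation, whose norm is $2$. Its projection onto $\ker M_i$ therefore has squared norm at least $1/4$, and the diagonal entries of the matrix are at most $3/4$. They multiply under tensor products.
\end{IEEEproof}

Our formulas use two functions of a single ratio.

\begin{definition}
For a non-integer $r=a+\beta>1$, where $a=\lfloor r\rfloor$, let
\begin{equation}\label{eq:g}
g(r)=\min_{0<w<1}\frac1{4\pi}\int_0^{2\pi}\ln\Psi_w\,d\omega,\qquad \Psi_w=\frac{(1-\beta)^2}{1-w}F_a+\frac{\beta^2}{w}F_{a+1},
\end{equation}
\[
\tau(r)=\frac1{2\pi}\int_0^{2\pi}\ln\big((1-\beta)F_a+\beta F_{a+1}\big)\,d\omega .
\]
For an integer $r$, let $g(r)=\tau(r)=0$.
\end{definition}

The function $\ln|1-e^{\ii k\omega}|^2$ has mean $0$ for every $k\ge1$, and hence so does $\ln F_k$. The integral in \eqref{eq:g} therefore tends to infinity as $w$ tends to $0$ or $1$, and the minimum is attained. Since $|1-e^{\ii\omega}|^2F_k$ has mean $2$, Jensen's inequality shows that $\ln((1-w)F_a+wF_{a+1})$ has mean at most $\ln2$ for every $w$. We use this with $w=\beta$, and also with the Cauchy--Schwarz inequality
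$((1-\beta)F_a+\beta F_{a+1})^2\le\Psi_w\cdot((1-w)F_a+wF_{a+1})$, to get
\begin{equation}\label{eq:half}
g(r)\le\tfrac12\ln2,\qquad\tau(r)-g(r)\le\tfrac12\ln2 .
\end{equation}
Table~\ref{tab} lists the multidimensional results, with the new ones in bold.

\begin{table}[ht]
\centering
\caption{The capacity per window, in nats}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
Parameters & Result\\ \hline\hline
All ratios are integers & $\Rw=\ln(Q+1)$\\ \hline
One non-integer ratio & reduces to $D=1$\\ \hline
Arbitrary ratios & {\boldmath$\Rw=\ln Q+v+O(Q^{-c})$,\quad $0\le v-\sum_ig(r_i)\le\frac12$}\\ \hline
$r_i=r\notin\Z$ for all $i$, $D\to\infty$ & {\boldmath$\Rw=\ln Q+Dg(r)+\frac12+O(e^{-c_rD})$}\\ \hline
$D=2$, no integer ratio & {\boldmath$\tau(r_1)+g(r_2)\le v\le\tau(r_1)+\tau(r_2)$}\\ \hline
\end{tabular}
\end{table}

\section{The Volume of the Read Zonotope}\label{sec:vol}
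In this section we estimate $v$. We use the classical formula
\begin{equation}\label{eq:shep}
\vol\sum_j[0,\bv y_j]=\sum_{|I|=N}\big|\det(\bv y_j)_{j\in I}\big|
\end{equation}
for vectors $\bv y_j\in\R^N$ \cite[Ch.~9]{BR}. This sum does not factor over tensor products, so we bound it by quantities that do.

\begin{definition}
Let $(\bv y_j)$ be a finite family of nonzero vectors that spans $\R^N$. Let $\lambda_j=\|\bv y_j\|$ and $\bv u_j=\bv y_j/\lambda_j$, and define
\[
G=\sum_j\lambda_j\bv u_j\bv u_j^T,\qquad
\kappa=\frac1N\sum_{j,j'}\lambda_j\lambda_{j'}\langle\bv u_j,G^{-1}\bv u_{j'}\rangle^2\langle\bv u_j,\bv u_{j'}\rangle^2 .
\]
\end{definition}
Without its last factor the double sum equals $\tr I=N$, and hence $0<\kappa\le1$. The tensor product of two families has the parameters $G\otimes G'$ and $\kappa\kappa'$.

In the next lemma, the lower bound with the maximum replaced by $0$ is due to Ball \cite[Lemma~4]{Ball}, and the map $\Theta$ in the proof is that of \cite{Barthe}. The point is that for $G=I$ and small $\kappa$ the two sides nearly meet.

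\begin{lemma}\label{lem:vol}
The zonotope $Z=\sum_j[0,\bv y_j]$ satisfies
\[
\frac{\ln\det G}N+\max\Big\{0,\frac12-4\kappa^{1/5}\Big\}\le\frac{\ln\vol Z}N\le\frac{\ln\det G}{2N}+\frac12\ln\frac{e\tr G}N .
\]
\end{lemma}
\begin{IEEEproof}
Let $\lambda^I=\prod_{j\in I}\lambda_j$. By \eqref{eq:shep}, the Cauchy--Schwarz inequality and the Cauchy--Binet formula,
\[
(\vol Z)^2\le\Big(\sum_I\lambda^I\det(\bv u_j)_{j\in I}^2\Big)\Big(\sum_I\lambda^I\Big)\le\det G\cdot\frac{(\tr G)^N}{N!}.
\]
The upper bound follows from $N!\ge(N/e)^N$.

For the lower bound, let $\varphi$ be a positive continuous probability density on $\R$ with distribution function $\Phi$. The map $\Theta(\bv x)=\sum_j\Phi(\langle\bv u_j,\bv x\rangle)\bv y_j$ takes $\R^N$ into $Z$. Its Jacobian matrix is $G^{1/2}JG^{1/2}$, where
\[
J=\sum_j\varphi_j\bv z_j\bv z_j^T,\qquad\varphi_j=\varphi(\langle\bv u_j,\bv x\rangle),\qquad\bv z_j=\sqrt{\lambda_j}\,G^{-1/2}\bv u_j,\qquad\sum_j\bv z_j\bv z_j^T=I .
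\]
It is positive definite, so $\Theta$ is injective and $\vol Z\ge\det G\int\det J\,d\bv x$. Write the integral as an expectation over a standard Gaussian vector $\bv x$. Jensen's inequality gives
\begin{equation}\label{eq:jac}
\ln\vol Z\ge\ln\det G+\tfrac N2\ln(2\pi e)+\E\ln\det J .
\end{equation}
The eigenvalue of $J$ at a unit eigenvector $\bv e$ is the convex combination $\sum_j\langle\bv z_j,\bv e\rangle^2\varphi_j$. Let $\gamma$ be a standard Gaussian variable. For every convex function $\psi$ on $(0,\infty)$ we obtain
\begin{equation}\label{eq:trace}
\E\tr\psi(J)\le\sum_j\|\bv z_j\|^2\,\E\psi(\varphi_j)=N\,\E\psi(\varphi(\gamma)).
\end{equation}
When $\varphi$ is the standard Gaussian density and $\psi=-\ln$, this reads $\E\ln\det J\ge-\frac N2\ln(2\pi e)$. Hence $\vol Z\ge\det G$.

Now let $\sigma=\kappa^{1/5}\le1$ and $\varphi(t)=\sigma/(\pi(\sigma^2+t^2))$, and put $\nu=\E\varphi(\gamma)$. By Parseval's identity, $\nu=(2\pi)^{-1/2}\E e^{-\sigma|\gamma|}$, so
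\[
e^{-\sigma}\le\sqrt{2\pi}\,\nu\le1,\qquad\operatorname{Var}\varphi(\gamma)\le\nu\max\varphi=\frac{\nu}{\pi\sigma}.
\]
Since $\varphi$ is even, its Hermite expansion has only even terms. Therefore $\operatorname{Cov}(\varphi_j,\varphi_{j'})\le\langle\bv u_j,\bv u_{j'}\rangle^2\operatorname{Var}\varphi(\gamma)$. In the Frobenius norm,
\[
\E\|J-\nu I\|_F^2=\sum_{j,j'}\operatorname{Cov}(\varphi_j,\varphi_{j'})\langle\bv z_j,\bv z_{j'}\rangle^2\le\frac{N\kappa\nu}{\pi\sigma},\qquad
\E\|J^{-1}\|_F^2\le\frac{6\pi^2N}{\sigma^2},
\]
where the second bound is \eqref{eq:trace} with $\psi(t)=t^{-2}$. Apply the inequality $\ln t\ge\ln\nu+(t-\nu)/t$ to the eigenvalues of $J$, and then the Cauchy--Schwarz inequality. This gives
\[
\frac1N\E\ln\det J\ge\ln\nu-\sqrt{6\pi\nu\kappa/\sigma^3}\ge-\frac12\ln(2\pi)-\sigma-3\sigma .
\]
Substitution in \eqref{eq:jac} completes the proof.
\end{IEEEproof}

Next we find a linear map that brings each direction to $G=I$. This is the position of Lewis \cite{Lewis}. Translation invariance reduces it to a choice of one parameter.

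\begin{claim}\label{cl:one}
Let $D=1$ and $r=a+\beta$. There is a positive definite $n\times n$ matrix $T$ such that the family $\bv y_j=\mu_jT\bv b_j$ has the following properties.
\begin{enumerate}
\item $G=I$ and $-\frac1n\ln\det T=g(r)+o(1)$.
\item The contributions $G_0,G_1$ of the two types to $G$ satisfy $\frac1n\ln\det G_\alpha\ge\ln\big(\frac12\min\{\beta,1-\beta\}^2\big)-o(1)$.
\item $\kappa\le1-\beta^2(1-\beta)^2+o(1)$.
\end{enumerate}
\end{claim}
\begin{IEEEproof}
Since $\av\ln F_k=\frac2n\ln k\ge0$, we have $\av\ln\Psi_w\ge\ln\max\{\beta^2/w,(1-\beta)^2/(1-w)\}$. Thus $\frac12\av\ln\Psi_w$ attains its minimum $g_n$ at a point $w$ that stays in a compact subset of $(0,1)$ as $n\to\infty$. The functions $F_a$ and $F_{a+1}$ have no common zero. Hence $\ln\Psi_w$ is smooth, uniformly for such $w$, and $g_n\to g(r)$.

Put $p=\beta^2F_{a+1}/(w\Psi_w)$. The vanishing of the derivative in $w$ means that $\av p=w$. Let $T$ be the symmetric circulant matrix with eigenvalues $\Psi_w^{-1/2}$, so that $-\frac1n\ln\det T=g_n$. For a column of type $1$, Parseval's identity gives $\lambda_j^2=\beta^2\av(F_{a+1}/\Psi_w)=w^2$. In the same way $\lambda_j=1-w$ for type $0$. It follows that $G_1=\frac{\beta^2}wTP_{a+1}P_{a+1}^TT$ and $G_0$ are the circulant matrices with eigenvalues $p$ and $1-p$. This proves 1). We also have
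\begin{equation}\label{eq:lnp}
\av\ln p\ge\ln\frac{\beta^2}{w}-2g_n,\qquad\av\ln(1-p)\ge\ln\frac{(1-\beta)^2}{1-w}-2g_n,
\end{equation}
and 2) follows from \eqref{eq:half}.

For 3), let $\rho_{jj'}=\langle\bv u_j,\bv u_{j'}\rangle$ and fix $j$. Since $G=I$, we have $\sum_{j'}\lambda_{j'}\rho_{jj'}^2=1$. The term $j'=j$ equals $\lambda_j$, and every column of the other type has $\lambda_{j'}=1-\lambda_j$. So the numbers $\rho_{jj'}^2$, for $j'$ of the other type, sum to at most $1$.

The reflection of $\Z_n$ that preserves the interval $\bv b_j$ commutes with $T$. It divides these numbers into equal pairs, except for the one interval that is antipodal to $\bv b_j$. For that interval $\rho_{jj'}=o(1)$, because the entries of $T^2$ are discrete Fourier coefficients of the smooth function $1/\Psi_w$. Hence, for large $n$, $\rho_{jj'}^2\le\frac12$ whenever the types differ. Keeping only such pairs,
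\[
1-\kappa=\frac1n\sum_{j,j'}\lambda_j\lambda_{j'}\rho_{jj'}^2(1-\rho_{jj'}^2)\ge\frac1n\tr(G_0G_1)=\av\big(p(1-p)\big).
\]
By the inequality of the means and \eqref{eq:lnp}, the right side is at least $\beta^2(1-\beta)^2e^{-4g_n}/(w(1-w))$. Finally, $w(1-w)\le\frac14$, and $e^{-4g_n}\ge\frac14-o(1)$ by \eqref{eq:half}.
\end{IEEEproof}

\begin{theorem}\label{thm:vol}
For every $D$ and all rational ratios $r_i\ge1$,
\[
\max\Big\{0,\frac12-4e^{-\Lambda/5}\Big\}\le v-\sum_{i=1}^Dg(r_i)\le\frac12 .
\]
\end{theorem}
\begin{IEEEproof}
Let $T_i$ be the matrix of Claim~\ref{cl:one} for direction $i$, and let $T=\bigotimes_iT_i$. Then
\begin{equation}\label{eq:norm}
v_n=\sum_ig(r_i)+\frac1N\ln\vol(TZ_n)+o(1).
\end{equation}
The zonotope $TZ_n$ is generated by the tensor product of the $D$ families of Claim~\ref{cl:one}. It has $G=I$ and $\kappa\le e^{-\Lambda}+o(1)$, and Lemma~\ref{lem:vol} gives both bounds.
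\end{IEEEproof}

\begin{example}\label{ex:g}
For $a=1$, the mean of $\ln(xF_1+yF_2)$ is $2\ln\frac12(\sqrt x+\sqrt{x+4y})$. Hence
\[
e^{g(3/2)}=\min_{0<w<1}\frac14\left(\sqrt{\frac1{1-w}}+\sqrt{\frac1{1-w}+\frac4w}\right)=1.1422\ldots,\qquad e^{\tau(3/2)}=\frac{3+\sqrt5}4=1.3090\ldots
\]
\end{example}

\section{The Capacity in Every Dimension}\label{sec:cap}
We now show that the volume determines the capacity, up to an error that vanishes as $Q$ grows. The upper bound is short.

\begin{claim}\label{cl:upper}
$|\cA_n|\le(Q+1)^N\vol Z_n$.
\end{claim}
\begin{IEEEproof}
The parallelepiped $\Pi_\alpha=B_\alpha[0,1]^N$ has volume $|\det B_\alpha|$, and its integer translates cover almost every point exactly $|\det B_\alpha|$ times. Therefore $|\cA_n|\le\vol(\cA_n+\Pi_\alpha)\le\vol(QZ_n+\Pi_\alpha)$ for every $\alpha$. Since $Z_n=\sum_\alpha\mu_\alpha\Pi_\alpha$ and $\sum_\alpha\mu_\alpha=1$, we have $(Q+1)Z_n=\sum_\alpha\mu_\alpha(QZ_n+\Pi_\alpha)$. By the Brunn--Minkowski inequality, the volume of this set is at least $\min_\alpha\vol(QZ_n+\Pi_\alpha)$.
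\end{IEEEproof}

For the lower bound we split the input in two. Most of it approximates a uniformly random point of a slightly smaller zonotope. The rest is filled with random bits, which spread the output over the nearby integer points.

\begin{definition}
Let $0\le s\le D$ and $\alpha\in\{0,1\}^s$. The \textbf{\emph{reserved set}} $S=S(\alpha)\subseteq\cJ$ consists of the columns whose type begins with $\alpha$. The last $h=D-s$ directions are called \textbf{\emph{free}}. The reserved columns form the matrix
\[
W=P_{a_1+\alpha_1}\otimes\cdots\otimes P_{a_s+\alpha_s}\otimes M_{s+1}\otimes\cdots\otimes M_D ,
\]
which has rank $N$, and $|S|=2^hN$. For an integer $k$ with $1\le k\le\min_{j\in S}m_j$, let $m'_j=m_j-k$ for $j\in S$ and $m'_j=m_j$ otherwise, and let $Z'=\sum_j[0,m'_j\bv b_j]$.
\end{definition}

The approximation step is a standard rounding argument.

\begin{claim}\label{cl:round}
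For every $\bv y\in Z'$ there is a point $\bv u=\sum_jx_j\bv b_j$, with $x_j\in\{0,\ldots,m'_j\}$, such that
\[
(\bv u-\bv y)^T(MM^T)^{-1}(\bv u-\bv y)\le\tfrac N4(3/4)^D .
\]
\end{claim}
\begin{IEEEproof}
A vertex of the polytope $\{\bv x\in\prod_j[0,m'_j]:M\bv x=\bv y\}$ has at most $N$ non-integer coordinates. Round them independently and without bias to adjacent integers. Each rounding error has variance at most $\frac14$, so by Claim~\ref{cl:rel} the bound holds in expectation.
\end{IEEEproof}

The random bits can fail to spread the output only because of frequencies $\bv\theta\in\R^N$ for which $W^T\bv\theta$ is close to an integer vector. Write
\[
W^T\bv\theta=\bv z(\bv\theta)+\bv f(\bv\theta),\qquad\bv z(\bv\theta)\in\Z^S,\qquad\bv f(\bv\theta)\in[-\tfrac12,\tfrac12)^S .
\]
Let $\cE(\bv\theta)=\|\bv f(\bv\theta)\|^2$, and let $K(\bv\theta)$ be the class of $\bv z(\bv\theta)$ in $\Z^S/W^T\Z^N$. Both depend only on $\bv\theta$ modulo $\Z^N$, and $K$ takes finitely many values. For each value $\chi$, let $\cE_\chi=\inf\{\cE(\bv\theta):K(\bv\theta)=\chi\}$. The next lemma is the main step. It shows that few classes have small $\cE_\chi$.

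\begin{lemma}\label{lem:class}
There is an absolute constant $h_0$ with the following property. Let $\epsilon_0=0$, and $\epsilon_h=2^{-h}$ for $h\ge h_0$. If $h=0$ or $h\ge h_0$, then
\[
\frac1N\ln\sum_\chi e^{-8\cE_\chi}\le\epsilon_h+O(1/n).
\]
\end{lemma}
\begin{IEEEproof}
We show that every random $\bv\theta$ with finitely many values satisfies
\begin{equation}\label{eq:HK}
H(K)\le8\,\E\cE+N\epsilon_h+O(N/n),
\end{equation}
where $H$ is the entropy in nats. This suffices. Indeed, choose one point $\bv\theta_\chi$ in each class and give it probability proportional to $e^{-8\cE(\bv\theta_\chi)}$. Then $H(K)-8\,\E\cE=\ln\sum_\chi e^{-8\cE(\bv\theta_\chi)}$, and we take the supremum over the choices.

\emph{Step 1: the short relations almost determine $K$.}
The first $s$ factors of $W$ are invertible. By Claim~\ref{cl:rel}, $\ker W$ is therefore spanned by the relations between reserved columns in the free directions. For such a relation $\bv\rho$, call the integer $\langle\bv\rho,\bv z\rangle=-\langle\bv\rho,\bv f\rangle$ its \emph{value}. The values determine $\bv z$ modulo the lattice $\Z^S\cap W^T\R^N$.

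Let $B$ be one of the square matrices $B_{\alpha'}$ contained in $W$. If $W^T\bv\theta$ is integral, then so is $B^T\bv\theta$. Hence $W^T\Z^N$ has index at most $|\det B|=e^{O(N/n)}$ in this lattice. There are at most $D(2n)^{D-1}$ long relations, and each has at most $2a^*+1$ possible values. So, given the values of the short relations, $K$ has at most $e^{O(N/n)}$ possibilities. For $h=0$ there are no relations, and \eqref{eq:HK} follows. Assume from now on that $h\ge h_0$.

\emph{Step 2: a noisy observation of $\bv f$.}
Given $\bv\theta$, draw independent variables $\zeta_j\in\{\pm1\pm\ii\}$ for $j\in S$, with independent real and imaginary parts and with mean $\frac13e^{2\pi\ii f_j}$. The divergence between two $\pm1$ variables with means $x$ and $y$ is at most their $\chi^2$-divergence $(x-y)^2/(1-y^2)$. For $|y|\le\frac13$ this is at most $\frac98(x-y)^2$. Comparing the law of $\bv\zeta$ with its law at $\bv\theta=\bv0$, we get
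\begin{equation}\label{eq:info}
I(\bv\theta;\bv\zeta)\le\E\sum_{j\in S}\frac18\big|e^{2\pi\ii f_j}-1\big|^2\le\frac{\pi^2}2\,\E\cE .
\end{equation}

\emph{Step 3: local correction.}
Fix $j\in S$. In each free direction $i$, a short relation expresses the $i$-th factor of $\bv b_j$ as a signed sum of three other columns of $M_i$. For two free directions $i\ne i'$, the product of these expressions writes $\bv b_j$ as a signed sum of nine distinct reserved columns. Their indices differ from $j$ exactly in the coordinates $i$ and $i'$. Different pairs $\{i,i'\}$ therefore use disjoint sets of columns.

Modulo $1$, $f_j$ is the same signed sum of the nine entries of $\bv f$. Multiply the nine observations, conjugating those with a minus sign. Given $\bv\theta$, the product has mean $3^{-9}e^{2\pi\ii f_j}$ and absolute value $2^{9/2}$, and the $\binom h2$ products are independent. Let $2\pi\hat f_j\in[-\pi,\pi)$ be the argument of their average, with $\hat f_j=0$ if the average vanishes. Call $j$ \emph{good} if $\hat f_j-f_j$ is within $\frac1{100}$ of an integer. By Hoeffding's inequality for the real and imaginary parts, $j$ fails to be good with probability at most $4e^{-c_0h^2}$, where $c_0>0$ is absolute.

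\emph{Step 4: the remaining information.}
Let $\eta_j$ be a blank symbol if $j$ is good. Otherwise let it be $f_j$ rounded to the nearest multiple of $\frac1{100}$. This variable has at most $102$ values and is blank with probability at least $1-4e^{-c_0h^2}$. So $H(\eta_j)\le4^{-h}$ if $h_0$ is large enough, and $H(\bv\eta)\le2^{-h}N$.

For every good $j$ with $|\hat f_j|\ge0.49$, record also the sign of $f_j$. These indices are determined by $(\bv\zeta,\bv\eta)$. Each of them has $|f_j|\ge0.48$, so there are at most $\cE/0.48^2$ of them. Given $(\bv\zeta,\bv\eta)$, the signs have entropy at most $(\ln2/0.48^2)\,\E\cE\le3.01\,\E\cE$.

The variables $\bv\zeta$, $\bv\eta$ and the signs determine every real number $f_j$ to within $\frac1{100}$. They determine the value of every short relation to within $\frac4{100}$, and hence exactly, since it is an integer. By Step 1 and \eqref{eq:info},
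\[
H(K)\le I(\bv\theta;\bv\zeta)+H(K\mid\bv\zeta)\le\Big(\frac{\pi^2}2+3.01\Big)\E\cE+2^{-h}N+O(N/n).
\]
This proves \eqref{eq:HK}, because $\pi^2/2+3.01<8$.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
Suppose that $\vol Z'>0$, and that $h=0$ or $h\ge h_0$. Let $x=(3/4)^D/k$. Then
\[
\frac1N\ln|\cA_n|\ge\frac1N\ln\vol Z'-5\cdot3^sx^{1/8}-\epsilon_h-O(1/n).
\]
\end{lemma}
\begin{IEEEproof}
Let $V$ be uniform on $Z'$. Let $U$ be the first point, in some fixed order, that satisfies Claim~\ref{cl:round} for $\bv y=V$. Let $\xi_j$, $j\in S$, be binomial variables with parameters $k$ and $\frac12$, independent of each other and of $V$. By \eqref{eq:An}, $Y=U+W\bv\xi$ takes values in $\cA_n$. Put $\phi(\bv\theta)=\E e^{2\pi\ii\langle\bv\theta,U\rangle}$, which is $\Z^N$-periodic. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\frac1{|\cA_n|}\le\sum_{\bv y}\Pr[Y=\bv y]^2=\int_{[0,1)^N}|\phi(\bv\theta)|^2\prod_{j\in S}\cos^{2k}(\pi f_j)\,d\bv\theta .
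\]
We have $\cos^2(\pi f)\le e^{-\pi^2f^2}$ for $|f|\le\frac12$, and $k\pi^2\ge8+k$. Hence
\begin{equation}\label{eq:coll}
\frac1{|\cA_n|}\le\sum_\chi e^{-8\cE_\chi}I_\chi,\qquad I_\chi=\int_{\bv\theta\in[0,1)^N,\ K(\bv\theta)=\chi}|\phi(\bv\theta)|^2e^{-k\cE(\bv\theta)}\,d\bv\theta .
\end{equation}

Fix a representative $\bv z$ of $\chi$, and let $W^T\bv\theta_0$ be its orthogonal projection onto $W^T\R^N$. Every $\bv\theta$ with $K(\bv\theta)=\chi$ has an integer translate $\bv\theta'$ with $\bv f(\bv\theta)=W^T\bv\theta'-\bv z$. For this translate, $\cE(\bv\theta)\ge\|W^T(\bv\theta'-\bv\theta_0)\|^2$. Let $\gamma_\Sigma$ be the centered Gaussian density with covariance $\Sigma=\frac k{2\pi^2}WW^T$, and let $(V',U')$ be an independent copy of $(V,U)$. Fourier inversion gives
\begin{equation}\label{eq:Ichi}
I_\chi\le\int_{\R^N}|\phi(\bv\theta)|^2e^{-k\|W^T(\bv\theta-\bv\theta_0)\|^2}d\bv\theta
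=\E\big[e^{2\pi\ii\langle\bv\theta_0,U-U'\rangle}\gamma_\Sigma(U-U')\big]\le\E\gamma_\Sigma(U-U').
\end{equation}

Next we replace $U$ by $V$. Let $\Gamma=k\sqrt x\,MM^T$ and $\bv e=(V-V')-(U-U')$. Claim~\ref{cl:round} and the triangle inequality give $\bv e^T\Gamma^{-1}\bv e\le N\sqrt x$. For positive definite matrices,
\[
(\bv y+\bv e)^T(\Sigma+\Gamma)^{-1}(\bv y+\bv e)\le\bv y^T\Sigma^{-1}\bv y+\bv e^T\Gamma^{-1}\bv e ,
\]
as one sees from $\bv y^T\Sigma^{-1}\bv y=\max_{\bv t}(2\langle\bv t,\bv y\rangle-\bv t^T\Sigma\bv t)$. Apply this with $\bv y=U-U'$. The density of $V-V'$ is at most $1/\vol Z'$, and so
\begin{equation}\label{eq:gauss}
\E\gamma_\Sigma(U-U')\le e^{N\sqrt x/2}\det(I+\Sigma^{-1}\Gamma)^{1/2}\,\E\gamma_{\Sigma+\Gamma}(V-V')\le\frac{e^{N\sqrt x/2}\det(I+\Sigma^{-1}\Gamma)^{1/2}}{\vol Z'} .
\end{equation}

It remains to bound the determinant. The eigenvalue of $\Sigma^{-1}\Gamma$ at the frequency $(\omega_1,\ldots,\omega_D)$ is $2\pi^2\sqrt x\prod_{i\le s}\varrho_i(\omega_i)$, where $\varrho_i=(F_{a_i}+F_{a_i+1})/F_{a_i+\alpha_i}$. We have $\varrho_i(0)\le5$, and $\varrho_i(\omega)\le2/\sin^2((a_i+\alpha_i)\omega/2)$ at the other points. Multiplication by $a_i+\alpha_i$ permutes the nonzero residues modulo $n$, and $\sin(\pi y/n)\ge2y/n$ for $0\le y\le n/2$. Therefore
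\[
\av\varrho_i^{1/4}\le\frac{5^{1/4}}n+2^{1/4}\int_0^1t^{-1/2}\,dt\le3 .
\]
Since $\ln(1+t)\le4t^{1/4}$ and $x\le1$,
\[
\frac{\sqrt x}2+\frac1{2N}\ln\det(I+\Sigma^{-1}\Gamma)\le\frac{\sqrt x}2+2(2\pi^2)^{1/4}\,3^sx^{1/8}\le5\cdot3^sx^{1/8}.
\]
The lemma follows from \eqref{eq:coll}--\eqref{eq:gauss} and Lemma~\ref{lem:class}.
\end{IEEEproof}

When the multiplicities $m_j$ on $S$ are large, $Z'$ contains almost all of $QZ_n$. In Example~\ref{ex:32} they equal $1$, and the reserved columns disappear from $Z'$. The next claim covers that situation.

\begin{claim}\label{cl:delete}
Let $s\ge1$ and $\beta_1=\cdots=\beta_{2s}=\frac12$. For a suitable $\alpha\in\{0,1\}^s$, which may depend on $n$, the zonotope $Z_n^-=\sum_{j\notin S(\alpha)}[0,\mu_j\bv b_j]$ satisfies
\[
\frac1N\ln\vol Z_n^-\ge v_n-10e^{-s/80}-o(1).
\]
\end{claim}
\begin{IEEEproof}
For each $i\le s$, the matrices $G_0,G_1$ of Claim~\ref{cl:one} sum to $I$. Choose $\alpha_i$ so that the eigenvalues $p_i(\omega)\in(0,1)$ of $G_{\alpha_i}$ satisfy $\av p_i\le\frac12$. Let $T$ be as in \eqref{eq:norm}. For the generators of $TZ_n^-$, the matrix $G$ has the eigenvalues $1-\prod_{i\le s}p_i(\omega_i)$. By concavity, $\ln(1-tp_1)\ge t\ln(1-p_1)$ for $0\le t\le1$. By Claim~\ref{cl:one}(2), $\av\ln(1-p_1)\ge-\ln8-o(1)$. Hence, for large $n$,
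\[
\frac1N\ln\det G\ge2^{1-s}\av\ln(1-p_1)\ge-6\cdot2^{-s}.
\]
These generators are the tensor product of one family in the first $s$ directions with the full families of the other directions. So $\kappa\le(15/16)^s+o(1)\le e^{-s/16}+o(1)$. Lemma~\ref{lem:vol} now gives $\frac1N\ln\vol(TZ_n^-)\ge\frac12-10e^{-s/80}-o(1)$. It also gives $\frac1N\ln\vol(TZ_n)\le\frac12$, and the claim follows.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that, for every $D\ge1$, every $q\ge2$ and all integers $\ell_i\ge\delta_i\ge1$,
\[
\ln Q+v-CQ^{-c}\le\Rw\le\ln(Q+1)+v .
\]
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Claims~\ref{cl:per} and~\ref{cl:upper}. For the lower bound, note that $\Rw\ge0$, and that $v\le\frac12\ln Q+\frac12$ by Theorem~\ref{thm:vol}, \eqref{eq:half} and $2^D\le Q$. By enlarging $C$ we may therefore assume that $Q$ exceeds any given absolute constant.

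\emph{Case 1: $2^D\le Q^{1/50}$.} Take $s=D$, a type $\alpha$ with $\mu_\alpha\ge2^{-D}$, and $k=\lceil\sqrt Q\rceil$. Then $h=0$ and $m_j\ge Q^{0.98}$ on $S$, so $Z'\supseteq(1-2Q^{-0.48})QZ_n$. Also $3^sx^{1/8}\le Q^{1/25-1/16}\le Q^{-1/50}$. For large $Q$, Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:case1}
\frac1N\ln|\cA_n|\ge\ln Q+v_n-6Q^{-1/50}-O(1/n).
\end{equation}

\emph{Case 2: $2^D>Q^{1/50}$.} Take $s=\lfloor D/100\rfloor$ and $k=1$. Since $Q$ is large, so is $D$, and we have $s\ge1$ and $h\ge h_0$. The error terms of Lemma~\ref{lem:lower} satisfy
\[
5\cdot3^sx^{1/8}+\epsilon_h\le5\cdot3^{D/100}(3/4)^{D/8}+2^{-0.99D}\le6e^{-D/50}.
\]

Suppose that at least $s$ directions have $\delta_i\ge3$, and put them first. In each of them one of the integers $\beta_i\delta_i$ and $(1-\beta_i)\delta_i$ is at least $2$, and we let $\alpha_i$ be the corresponding type. Then $m_j\ge2^s$ on $S$, and $Z'\supseteq(1-2^{-s})QZ_n$.

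Otherwise at least $2s$ directions have $\delta_i=2$, and hence $\beta_i=\frac12$. Put them first and take $\alpha$ from Claim~\ref{cl:delete}. Then $Z'\supseteq QZ_n^-$.

In both situations,
\[
\frac1N\ln|\cA_n|\ge\ln Q+v_n-10e^{-s/80}-6e^{-D/50}-o(1).
\]
As $D>\frac1{50}\log_2Q$, the two error terms are at most $CQ^{-c}$ for suitable absolute constants.

In each case we let $n\to\infty$ and apply Claim~\ref{cl:per}.
\end{IEEEproof}

Together with Theorem~\ref{thm:vol}, this gives an explicit formula.

\begin{corollary}\label{cor:formula}
For every $D\ge1$, every $q\ge2$ and all integers $\ell_i\ge\delta_i\ge1$,
\[
\capa_q(\bv\ell,\bv\delta)=\frac{\ln Q+\sum_ig(r_i)+\vartheta}{\delta_1\cdots\delta_D\,\ln q},\qquad
\max\Big\{0,\frac12-4e^{-\Lambda/5}\Big\}-CQ^{-c}\le\vartheta\le\frac12+\frac1Q .
\]
In particular, if all the ratios equal a non-integer $r$, then $\vartheta=\frac12+O(e^{-c_rD})$, where $c_r>0$ depends only on $r$.
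\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{thm:vol} and~\ref{thm:main}. For equal ratios $r=a+\beta$ we have $\Lambda=D\beta^2(1-\beta)^2$ and $Q\ge2^D$.
\end{IEEEproof}

Both ends of the range $[0,\frac12]$ are approached, since $\vartheta=\ln(1+1/Q)$ when all the ratios are integers.

\begin{example}
For the binary channel of Example~\ref{ex:32}, as $D\to\infty$,
\[
2^D\capa_2(\bv\ell,\bv\delta)=D\log_2L+\tfrac12\log_2e+o(1),\qquad L=2e^{g(3/2)}=2.2845\ldots
\]
A window can take $3^D+1$ values, but the number of read arrays grows only by a factor of about $\sqrt e\,L^D$ per window.
\end{example}

In a fixed dimension, $v$ itself can be approximated efficiently.

\begin{corollary}\label{cor:alg}
Fix $D$ and rational ratios $r_i\ge1$. Then $v_n=v+O(\ln n/n)$. There is a randomized algorithm that computes $v$ to within $\varepsilon$, with probability at least $\frac34$, in time polynomial in $1/\varepsilon$.
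\end{corollary}
\begin{IEEEproof}
Fix $\bv\ell$ and $\bv\delta$ with these ratios. For large $q$ we are in Case 1 above, and $\Rw=O(\ln Q)$. Claims~\ref{cl:per} and~\ref{cl:upper} and \eqref{eq:case1} give $|\Rw-\ln Q-v_n|\le6Q^{-1/50}+O(\ln Q/n)$. Letting $n\to\infty$ gives $|\Rw-\ln Q-v|\le6Q^{-1/50}$. Neither $v_n$ nor $v$ depends on $q$, so we may choose $Q$ of order $n^{50}$. This proves the first statement.

Take a prime $n$ of order $\varepsilon^{-2}$. Membership in $Z_n$ is a linear program of size polynomial in $N$, and $Z_n$ contains the explicit parallelepiped $\mu_\alpha\Pi_\alpha$. The algorithm of Dyer, Frieze and Kannan \cite{DFK} approximates the volume of such a convex body within a factor of $2$ in randomized polynomial time.
\end{IEEEproof}

\section{The Two-dimensional Case}\label{sec:two}
For $D=2$, both the range for $v$ and the error term can be improved. We use three known facts.
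\begin{enumerate}
\item A $0/1$ matrix whose ones are consecutive in every column, or in every row, is totally unimodular. If $M'$ is totally unimodular and $M'\bv x$ is integral, then the entries of $\bv x$ can be rounded to their floors or ceilings without changing $M'\bv x$ \cite[Ch.~19]{Sch}.
\item A zonotope with integer vertices has at least as many integer points as its volume \cite[Ch.~9]{BR}.
\item Let $E_j$ be subspaces of a Euclidean space whose orthogonal projections $\pi_j$ satisfy $\sum_j\lambda_j\pi_j=I$, with $\lambda_j>0$. If $K_j$ is a convex body in $E_j$, then $\vol(\sum_j\lambda_jK_j)\ge\prod_j\vol_{E_j}(K_j)^{\lambda_j}$. This is a case of the reverse Brascamp--Lieb inequality \cite{Barthe}.
\end{enumerate}

\begin{lemma}\label{lem:two}
If $D=1$, then $v_n\to\tau(r_1)$. If $D=2$, then
\[
\max\{\tau(r_1)+g(r_2),\ g(r_1)+\tau(r_2)\}\le v\le\tau(r_1)+\tau(r_2),
\]
and the two sides differ by at most $\frac12\ln2$, that is, by half a bit.
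\end{lemma}
\begin{IEEEproof}
The minors of $M$ are integers, so each is at most its square in absolute value. By \eqref{eq:shep} and the Cauchy--Binet formula, $\vol Z_n\le\det(M\operatorname{diag}(\mu_j)M^T)$. This matrix is the tensor product of the circulant matrices with eigenvalues $(1-\beta_i)F_{a_i}+\beta_iF_{a_i+1}$. Hence $v_n\le\sum_i\tau(r_i)+o(1)$.

For $D=1$, fewer than $2a_1$ columns wrap around, and each of them is a sum of two ordinary intervals. By multilinearity and Fact 1, every minor is at most $4^{a_1}$ in absolute value. The upper bound on $\vol Z_n$ is therefore tight up to this factor, and $v_n\to\tau(r_1)$.

For $D=2$, let $K\subset\R^n$ be the read zonotope of the first direction. Let $T_2$ and $\bv y_j=\lambda_j\bv u_j$ be given by Claim~\ref{cl:one} for the second. Then $(I\otimes T_2)Z_n=\sum_j\lambda_j(K\otimes\bv u_j)$. The subspaces $E_j=\R^n\otimes\bv u_j$ satisfy the condition of Fact 3, and $\sum_j\lambda_j=n$. So this set has volume at least $(\vol K)^n$, which gives $v\ge\tau(r_1)+g(r_2)$. The other lower bound is symmetric, and the last statement is \eqref{eq:half}.
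\end{IEEEproof}

For $1<r<2$ we have $e^{\tau(r)}=\frac12(r+\sqrt{r^2-4\beta^2})$, which agrees with Theorem~\ref{thm:known}(2) as $\delta\to\infty$. The cases that reduce to one dimension suggest that $v=\sum_i\tau(r_i)$ in general. This is false. By Example~\ref{ex:g}, $\tau(3/2)-g(3/2)>0.136$, so Theorem~\ref{thm:vol} gives $v<D\,\tau(3/2)$ when all the ratios are $3/2$ and $D\ge4$.

\begin{theorem}\label{thm:two}
Let $D=2$, $\delta_i<\ell_i$ and $\delta_i\nmid\ell_i$, and let $m=Q\prod_i\min\{\beta_i,1-\beta_i\}$. Then
\[
\Rw\le\ln(Q+1)+\tau(r_1)+\tau(r_2).
\]
If $m>2$, then also
\[
\Rw\ge\ln Q+\ln\Big(1-\frac2m\Big)+v\ge\ln Q+\ln\Big(1-\frac2m\Big)+\max\{\tau(r_1)+g(r_2),\ g(r_1)+\tau(r_2)\}.
\]
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:two}, only the first lower bound needs proof. We use $t\times t$ windows that do not wrap around. Cut direction $i$ into blocks, numbered from $0$, whose lengths alternate between $\beta_i\delta_i$ and $(1-\beta_i)\delta_i$. Window $x$ consists of the blocks $2x,\ldots,2x+2a_i$. By Fact 1, the incidence matrix $\tilde M_i$ of windows and blocks is totally unimodular. Its column $2x$ minus its column $2x-1$ is the $x$-th unit vector, where column $-1$ is read as zero. Hence $\tilde M_1$ has a right inverse $E$ with at most one nonzero entry, equal to $\pm1$, in each row.

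The read arrays are the matrices $\tilde M_1X\tilde M_2^T$, where $X$ is an integer matrix of block sums with $0\le X_j\le m_j$. Here $m_j=Q\mu_j\ge m$, as before. Let $Q\tilde Z$ be their convex hull, so that $\tilde Z$ does not depend on $q$. The set $Q\tilde Z$ contains at least $A(t,t)\ge e^{t^2\Rw}$ integer points. Letting $q\to\infty$ and using Theorem~\ref{thm:main}, we get $\vol\tilde Z\ge e^{t^2v}$.

Return to the given $q$. Let $Y=\tilde M_1X\tilde M_2^T$ be integral, where $X$ is real and $1\le X_j\le m_j-1$. We show that $Y$ is a read array. By Fact 1, the rows of $X_1=\tilde M_1X$ can be rounded to give an integer matrix $X_1'$ with $X_1'\tilde M_2^T=Y$. The matrix $X'=X+E(X_1'-X_1)$ satisfies $0\le X'_j\le m_j$ and $\tilde M_1X'=X_1'$. Rounding its columns by Fact 1 gives an admissible integer matrix whose read array is $Y$.

These matrices $Y$ are the integer points of a zonotope with integer vertices, and this zonotope contains a translate of $(1-2/m)Q\tilde Z$. By Fact 2, $A(t,t)\ge\big((1-2/m)Qe^v\big)^{t^2}$.
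\end{IEEEproof}

\begin{example}
For binary $3\times3$ windows with shift $2$, Theorem~\ref{thm:two} gives $\capa_2\le0.775$, whereas Theorem~\ref{thm:known} gives $\capa_2\le0.886$. For $q=4$ and $12\times12$ windows with shift $8$, we have $Q=192$ and $m=48$, and the capacity lies between $8.10$ and $8.37$ bits per window.
\end{example}

\end{document}
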